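# Minimax Regret of Federated Restless Bandits with Hidden Irreversible Dynamics and Staggered Launches

Claude

*Autonomous unpublished manuscript*

**Abstract**—The existing regret analysis of federated restless multi-armed bandits (RMABs) assumes weak communication, so that every mistake can be undone. We remove this assumption for arms with hidden states and action-dependent dynamics. Each of $M$ agents controls an independent copy of the same $N$ arms during a common window of $T$ slots, without resets. An agent may postpone its launch and earns nothing meanwhile. Each arm has $S$ states with arbitrary unknown transitions, plus two known absorbing states. If an activation reveals the state, we achieve per-agent regret $\tilde{\mathcal O}(TM^{-1/(2S+3)}+1)$. If it returns a noisy signal that determines the law of the next state, the exponent becomes $1/(4S+3)$. For fixed model sizes, we prove matching lower bounds when $N\ge3$ and $N-1$ arms are active in each slot. In the same setting, with arbitrary partially observed arms, $\tilde\Theta(T^{4S+3})$ agents are necessary and sufficient for regret that does not grow with $T$. The upper bounds rest on a sharp inequality that limits how fast two partially observed arms can become distinguishable under adaptive control.

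## I. Introduction

Many resource allocation systems consist of similar sites with the same unknown dynamics. Each site serves only some of its channels, machines, or projects, while the others keep changing out of sight. The RMAB is the standard model of one such site [1], [2]. Tong *et al.* [3] proposed that $M$ sites learn their dynamics together through a server, and they stated a regret bound whose learning term has order $\sqrt{T\log T/M}$.

That bound assumes a weakly communicating belief Markov decision process (MDP), and [3] leaves the relaxation of this assumption open. The assumption fails when a decision cannot be undone, as when a transmission forfeits a license or an inspection destroys a batch. A lone agent cannot learn safely in such a system. A federation might, because a few agents can take the risk for the rest. Some slack is needed: if all agents must act in the first slot, no number of agents avoids linear worst-case regret (Theorem 4). We therefore let agents launch late, and we count the lost slots as regret.

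Two obstacles remain. First, the agents run in parallel, so those who wait need an answer long before anyone has seen a full run. Long-term effects must be inferred from short runs, during which the relevant changes are hidden. Second, an arm can be left passive for any number of slots, and the exact number may decide its fate. Estimating the effect of every waiting time separately would cost a power of $T$.

We overcome both obstacles and obtain the following results. The notation $\tilde{\mathcal O}$ hides powers of $\log(MT)$ and factors that depend on the model sizes.

- **Exact sensing.** If an activation reveals the state, as in [3], the per-agent regret is $\tilde{\mathcal O}(TM^{-1/(2S+3)}+1)$. The exponent depends on the number $S$ of nonterminal states of *one* arm, although the joint state space is exponential in $N$ and the belief space is infinite.
- **Noisy sensing.** If an activation returns a noisy signal that determines the law of the next state, the regret is $\tilde{\mathcal O}(TM^{-1/(4S+3)}+1)$.
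- **Arbitrary sensing.** With no restriction on the signals, $\tilde{\mathcal O}(T^{4S+3})$ agents and one round of uploads give regret bounded independently of $T$.
- **Optimality.** When $N\ge3$, $N-1$ arms are active per slot, and $T\ge800S^2$, none of these three exponents can be improved, even with unlimited communication.

Cooperation with staggered launches can thus replace weak communication, but the $M^{-1/2}$ rate is lost. For $S=2$, the rate is $M^{-1/7}$ under exact sensing and $M^{-1/11}$ under noisy sensing.

### A. Related Work

For one agent with hidden arm states, Ortner *et al.* [4] obtained $\tilde{\mathcal O}(\sqrt T)$ regret for irreducible uncontrolled arms. Jung *et al.* [5] treated controlled arms under mixing and bounded-span assumptions. Multi-agent guarantees rely on weak communication [3], a finite diameter [6], or episodic resets [7]. Plaut *et al.* [8] allow irreversible dynamics, with observed states and a mentor who demonstrates good actions. Table I compares these settings. We know of no published regret rate for parallel agents under dynamics that are both hidden and irreversible.

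**Table I. Settings of related works.**

| Work | Hidden states | Many agents | Protection against mistakes |
|---|---|---|---|
| [4], [5] | yes | no | irreducibility, or mixing and bounded span |
| [3] | yes | yes | weak communication |
| [6], [7] | no | yes | finite diameter, or resets |
| [8] | no | no | a mentor |
| This work | yes | yes | other agents may launch later |

Our tools have several predecessors. It is classical that two finite stochastic machines which agree on short experiments agree on all experiments [9], [10]. Theorem 1 is a quantitative form of this fact. Li *et al.* [11] showed that quadrupling the horizon changes reaching probabilities in a Markov chain by at most a factor $S^{\mathcal O(S)}$. A uniform polynomial bound for matrix products was conjectured by Epperlein and Wirth [12], and Colbrook and Stepaniants [13, Th. 2.1] prove a uniform product bound. The first step in the proof of our Lemma 1 is an analogue for decision trees and uses the triangular rescaling familiar from that literature.

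Our estimation stage combines likelihood confidence sets [14] with an eluder-type argument [15]. Lemma 3 is a version of the standard Hellinger-process estimates [16]. Sample complexity logarithmic in the horizon was first shown for fully observed episodic MDPs in [17].

### B. Organization

Section II defines the model. Section III develops the framework, and Section IV gives the algorithm and its regret. Section V presents a case study that yields the lower bounds. Section VI concludes, and the appendices contain the proofs.

## II. System Model and Problem Statement

### A. System Model

There are $M$ agents, $N$ arms, and slots $1,\dots,T$. Every arm has the state set $\mathcal S=\{1,\dots,S\}\cup\{\top,\bot\}$. The first $S\ge1$ states are *live*. The states $\top$ and $\bot$ are *terminal*, meaning that they are absorbing under both actions. Signals lie in a finite alphabet $\mathcal H\supseteq\{\top,\bot\}$.

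Arm $n$ has unknown dynamics $\theta_n=(\mu,P,(W_h)_{h\in\mathcal H})$, which act as follows.

- The initial state has law $\mu$.
- A passive arm moves according to the stochastic matrix $P$. It emits nothing and pays nothing.
- An active arm in state $s$ emits $h$ and moves to $s'$ with probability $W_h(s,s')$. It pays a known reward $R^n(h)\in[0,1]$. A terminal state emits its own name.

The algorithm decides online when to *launch* each agent. At launch, the initial states of that agent's arms are drawn. From then until slot $T$, the agent activates exactly $K$ arms per slot, where $1\le K<N$. All arms of all agents use independent randomness. We make no mixing, irreducibility, or indexability assumption.

### B. Sensing Models

We consider three nested classes of arms.

**Definition 1.** An arm has *exact sensing* if $\mathcal H=\mathcal S$ and its signal is its current state. It is a *renewal arm* if
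$$W_h(s,s')=O(h|s)\,u_h(s')$$
for some probability vectors $O(\cdot|s)$ and $u_h$. A *general arm* has arbitrary $W_h$.

Exact sensing is the observation model of [3]. It is the renewal case with $O(h|s)=\mathbf 1\{h=s\}$. A renewal arm describes, for instance, a noisy inspection followed by a repair that depends on its result, in the spirit of the restart models of [18]. A general arm is a partially observable MDP with a silent passive action.

The class and the model sizes are known. Throughout, logarithms are natural and
$$d=\max\{S+2,|\mathcal H|\},\qquad D=\begin{cases}S&\text{for exact sensing,}\\2S&\text{for renewal and general arms.}\end{cases}$$

### C. Multi-Agent Online RMAB Problem

Let $V_T^*$ be the optimal expected total reward of an agent that knows the dynamics, launches in slot 1, and sees only its signals.

**Definition 2.** The per-agent regret is
$$\mathcal Reg(T)=V_T^*-\frac1M\sum_{j=1}^M\mathbb E[\text{total reward of agent }j].$$

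**Remark 1.** Suppose that $\mu P=\mu$ for every arm, as in the case study of [3], and that an agent may leave all arms passive. Then a late launch is equivalent to idling. In this case our upper bounds also hold when all arms run from slot 1.

## III. Federated Scout-and-Extrapolate Framework

### A. The Proposed Framework

To reach regret of about $\delta T$, the server launches about $\delta M$ *scouts* and lets the other agents wait for about $\delta T$ slots. We show that an estimation error at horizon $\delta T$ grows by a factor of order at most $\delta^{-D}$ at horizon $T$. The scouts must therefore reach accuracy $\delta^{D+1}$, and we show that about $\delta^{-2D-2}$ scouts suffice. This leads to $M\approx\delta^{-(2D+3)}$.

This section concerns a single arm. A *$t$-slot policy* $\pi$ chooses each of $t$ actions as a deterministic function of the past. Let $p_\theta^\pi$ be the law of the resulting record of actions and signals. We use the total variation distance $\mathrm{TV}$ and the Hellinger metric $\mathrm{He}(p,p')=(1-\sum\sqrt{pp'})^{1/2}$, which satisfy $\mathrm{TV}\le\sqrt2\,\mathrm{He}$. Maximizing over $t$-slot policies, define
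$$\mathrm{TV}_t(\theta,\theta')=\max_\pi\mathrm{TV}(p_\theta^\pi,p_{\theta'}^\pi),\qquad \mathrm{He}_t(\theta,\theta')=\max_\pi\mathrm{He}(p_\theta^\pi,p_{\theta'}^\pi).$$

### B. Extrapolation in Time

Consider finitely many nonnegative square matrices $A_{a,o}$, indexed by an action $a$ and an outcome $o$. Assume that $\sum_oA_{a,o}$ has row sums at most one for each $a$.

A *decision tree* has an action at each internal node and one child for each outcome. For a leaf $w$, let $A_w$ be the product of the matrices on the path from the root to $w$. For a seminorm $\varphi$ on row vectors, set
$$U_k\varphi(x)=\max_{\text{trees of depth}\le k}\ \sum_{\text{leaves }w}\varphi(xA_w).$$
The tree with a single node is allowed, so $U_k\varphi$ is a seminorm with $U_k\varphi\ge\varphi$. The map $U_k$ is monotone, positively homogeneous, and countably subadditive in $\varphi$. Cutting a tree at depth $j$ shows that $U_{j+k}=U_jU_k$. The row-sum condition gives $U_k\|\cdot\|_1\le\|\cdot\|_1$.

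**Lemma 1.** For each dimension $D$ there is an integer $b=\mathcal O(D^4\log 2D)$ such that, for all such $D\times D$ matrices, all seminorms $\varphi$, and all integers $T\ge\tau\ge b$,
$$U_T\varphi\le b\,(bT/\tau)^{D-1}\,U_\tau\varphi .$$

*Proof:* Appendix A. ∎

Let $B=4b$, where $D$ is as in Section II-B.

**Theorem 1.** For any two arms of the same class and all integers $T\ge t\ge B$,
$$\mathrm{TV}_T(\theta,\theta')\le5\,(BT/t)^D\,\mathrm{TV}_t(\theta,\theta').\tag{1}$$

*Proof:* Appendix B. ∎

The constants in (1) do not depend on the transition or signal probabilities. Section V shows that the exponent $D$ is sharp in each class.

### C. Federated Elimination for Dynamic Estimation

Let $Q=4d^2MNT^2$. Let $\Theta_1$ consist of the arms in the given class whose defining probability vectors have entries in $\mathbb Z/Q$. For renewal arms, these vectors are $\mu$, the rows of $P$, the $O(\cdot|s)$, and the $u_h$. Then $\log|\Theta_1|=\mathcal O(d^3\log Q)$.

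In episode $l$, the server chooses a $t$-slot policy that best separates two surviving models:
$$\pi_l\in\arg\max_\pi\ \max_{\vartheta,\vartheta'\in\Theta_l}\mathrm{He}(p_\vartheta^\pi,p_{\vartheta'}^\pi).\tag{2}$$
Then $m$ new scouts execute $\pi_l$. With $\Lambda_l(\vartheta)$ the likelihood of their records, the server keeps
$$\Theta_{l+1}=\Big\{\vartheta\in\Theta_l:\ \Lambda_l(\vartheta)\ge e^{-\beta}\max_{\vartheta'\in\Theta_l}\Lambda_l(\vartheta')\Big\}.\tag{3}$$

For a renewal arm, the *context* of an activation is $c=(h,k)$. Here $h$ is the previous signal and $k$ is the number of passive slots since it was received. For the first activation, we put $h=0$ and $u_0=\mu$ and count from the launch. Given the past, the next signal has law
$$q_\theta(h'|c)=\sum_s(u_hP^k)(s)\,O(h'|s).\tag{4}$$
The likelihood is a product of such terms, so a scout only needs to upload its counts of the pairs $(c,h')$.

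The number of contexts grows linearly with $t$. The next lemma shows that their effective dimension is only polylogarithmic in $t$.

**Lemma 2.** Let $t\ge2$ and $0<\eta\le1/2$. There is a space $\mathcal V$ of real functions on $\{0,\dots,t\}$, of dimension $\mathcal O(d^6\log^2(t/\eta))$, with the following property. For every stochastic matrix $P$ of size at most $d$, every probability vector $u$, and every column vector $v$ with entries in $[0,1]$, the function $k\mapsto uP^kv$ is within uniform distance $\eta$ of $\mathcal V$.

*Proof:* Appendix C. ∎

We also need to pass between single activations and whole records without losing a factor of $t$.

**Lemma 3.** For renewal arms $\theta,\vartheta$ and a $t$-slot policy $\pi$, let $X$ be the sum of $\mathrm{He}^2(q_\theta(\cdot|c),q_\vartheta(\cdot|c))$ over the contexts of all activations in the record. Let $\alpha=\mathbb E_\theta^\pi\min\{1,X\}$. Then
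$$\alpha/10\le\mathrm{He}^2(p_\theta^\pi,p_\vartheta^\pi)\le22\,\alpha .$$

*Proof:* Appendix D. ∎

**Proposition 1.** Consider the exact or the renewal class. Suppose that the true arm $\theta$ lies in $\Theta_1$, and let $t\ge2$ and $\beta\ge1$. There is an integer $L=\mathcal O(d^8\log^3(dtm))$, depending only on $d,t,m$, such that with probability at least $1-2L|\Theta_1|e^{-\beta}$,
$$\mathrm{He}_t(\theta,\vartheta)\le129\,L\sqrt{\beta/m}\qquad\text{for all }\vartheta\in\Theta_{L+1}.$$

*Proof:* Appendix E. ∎

## IV. The FedSE Algorithm

### A. Algorithm Description

The Federated Scout-and-Extrapolate (FedSE) algorithm uses the parameters
$$\delta=\max\Big\{\Big(\frac{N^3}{M}\Big)^{\frac1{2D+3}},\frac1T\Big\},\qquad t=\lceil B\delta T\rceil,\qquad m=\lceil\delta M/N\rceil .$$
It takes $L$ from Proposition 1 and sets $\beta=\log(2|\Theta_1|NLT)$. If $\delta>1$, $NLm>M$, or $Lt\ge T$, the bound below is trivial and the agents act arbitrarily.

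**Algorithm 1 (FedSE).**

1. Initialize the model set of every arm to $\Theta_1$.
2. For episodes $l=1,\dots,L$, each lasting $t$ slots, do the following for all arms $n$ in parallel.
   - *Server:* Choose the policy (2) for arm $n$ and launch $m$ new scouts.
   - *Scouts:* Follow this policy on arm $n$, fill the remaining activations arbitrarily, and upload the counts. Act arbitrarily afterwards.
   - *Server:* Update the model set of arm $n$ by (3).
3. Choose any surviving $\hat\theta_n$ for each arm. Launch all remaining agents with a policy that is optimal for $(\hat\theta_n)_n$ over $T-Lt$ slots.

Since $1\le K<N$, a scout can always take either action on its assigned arm.

### B. Regret Upper Bounds

**Theorem 2.** There is an absolute constant $C$ such that, for exact sensing ($D=S$) and for renewal arms ($D=2S$), FedSE satisfies
$$\mathcal Reg(T)\le\big(d\log(MNT)\big)^{C}\,K\left[T\Big(\frac{N^3}{M}\Big)^{\frac1{2D+3}}+1\right].$$

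*Proof:* Appendix F. ∎

For general arms, we replace Step 2 by a single episode in which the scouts try all action sequences of length $B$.

**Theorem 3.** Consider general arms. There is a constant $C_S$, depending only on $S$, such that if
$$M\ge C_S\,d^3N^3\,T^{4S+3}\log(dMNT),$$
then an algorithm with one round of uploads achieves $\mathcal Reg(T)\le K(B+5)$.

*Proof:* Appendix F. ∎

**Remark 2.** FedSE uses polylogarithmically many rounds, and each agent uploads at most once. For fixed $d$, Step 2 takes time polynomial in $M$, $N$, and $T$. Indeed, $\Theta_1$ has polynomial size, and for each pair of models the affinity $\sum\sqrt{pp'}$ is minimized by backward induction over slots and contexts. Step 3 makes one planning call, which need not be efficient. A planner that loses $\epsilon T$ on the estimated model adds at most $\epsilon T$ to the regret.

## V. Case Study: Projects That Mature out of Sight

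### A. The Maturation Model

Consider a project that may mature into $\top$ while it is left alone. The signal $\top$ pays 1 and all other signals pay 0. Activating a live project destroys it by moving it to $\bot$.

We construct two types of project, $+$ and $-$. Let $F_\pm(k)$ be the probability of being in $\top$ after $k$ passive slots from launch. Assume $T\ge800S^2$, put $\varepsilon=20D/T$, and let $\delta>0$ be sufficiently small in terms of $S$. In each construction below, $G$ denotes the distribution function of a sum of $D$ independent geometric variables on $\{1,2,\dots\}$ with success probabilities $p_1,\dots,p_D\in[\varepsilon,2\varepsilon]$.

*Exact sensing ($D=S$).* Take all $p_i=\varepsilon$. Both types start in state $1$, $\top$, or $\bot$, each with probability $1/3$. In each passive slot, a live project advances one stage with probability $\varepsilon$. On leaving stage $S$, type $+$ enters $\top$. Type $-$ enters $\bot$ with probability $3\delta$ and $\top$ otherwise.

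*Noisy sensing ($D=2S$).* Live states now emit the signal $\bot$, so the sensor cannot tell an immature project from a failed one. This is a renewal arm. Take $p_i=\varepsilon(1+i\rho)$ with $0<\rho\le1/D$. Partial fractions in the generating function of $1-G$ give
$$1-G(k)=\sum_{i=1}^Dc_i(1-p_i)^k\quad(k\ge0),\qquad c_i=\prod_{j\ne i}\frac{1+j\rho}{(j-i)\rho}.$$
In particular, $\sum_ic_i=1$, and $c_i$ has sign $(-1)^{i-1}$.

The sum of the positive $c_i$ is continuous in $\rho$ and tends to infinity as $\rho\to0$. Since $\delta$ is small, we can choose $\rho$ so that this sum equals $1/(3\delta)$. Type $+$ has one live state for each odd $i$, and type $-$ has one for each even $i$. State $i$ has initial mass $\delta|c_i|$. In a passive slot it enters $\top$ with probability $p_i$ and otherwise stays. Both types put initial mass $1/3$ on $\top$ and the remaining mass on $\bot$.

In both constructions, each type has $S$ live states, $F_\pm(0)=1/3$, and
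$$F_+(k)-F_-(k)=\delta G(k),\qquad \frac{1+G(k)}3\le F_+(k)\le\min\Big\{\frac23,\frac{1+2\varepsilon k}3\Big\}.\tag{5}$$
For the lower bound on $F_+$ in the noisy case, use $(1-p_i)^k\le1-G(k)$.

Consider the first activation of a project after $k$ passive slots. Its signal laws under the two types differ by moving mass $\delta G(k)$ between $\top$ and $\bot$. Each of these signals has probability at least $1/3$ under both types. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives, in either direction,
$$\mathrm{KL}\le6\delta^2G(k)^2,\qquad\text{where}\quad G(k)\le(2\varepsilon k)^D.\tag{6}$$

### B. A Regret Lower Bound

Let arms 1 and 2 be one project of each type, in an unknown order, and let all other arms start in $\bot$. With $K=N-1$, an agent can spare only one of the two projects at launch. It must therefore guess the better type, or wait while other agents destroy their own projects to find out.

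**Theorem 4.** Let $N\ge3$, $K=N-1$, and $T\ge800S^2$. There is $c_S>0$, depending only on $S$, such that in each of the three classes every algorithm, with any amount of communication, has an instance on which
$$\mathcal Reg(T)\ge c_S\big(TM^{-1/(2D+3)}+1\big).$$
If all agents must launch in slot 1, the lower bound is $c_ST$ for every $M$.

*Proof:* Appendix G. ∎

**Remark 3.** Theorem 4 matches Theorem 2 in $M$ and $T$ up to logarithms. It also shows that bounded regret for general arms requires $M=\Omega(T^{4S+3})$, which matches Theorem 3. The two types satisfy $\mathrm{TV}_k=\delta G(k-1)$. Hence $\mathrm{TV}_T\ge3\delta/4$ by Markov's inequality, while $\mathrm{TV}_t\le\delta(40Dt/T)^D$. So the exponent in Theorem 1 is sharp as well.

**Remark 4.** Arms with $S'\ge3$ states and no designated terminal states are covered by Theorem 2 with $S=S'$, and by Theorem 4 with $S=S'-2$. Under exact sensing and the conditions of Theorem 4, their exponent lies between $1/(2S'+3)$ and $1/(2S'-1)$.

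## VI. Conclusions and Future Works

When launches can be staggered, a federation can learn restless arms whose dynamics are hidden and irreversible. The worst-case exponent of $M$ is $1/(2S+3)$ for exact sensing and $1/(4S+3)$ for renewal arms.

Several questions are not settled here. For general arms, our bounds match only at the threshold for bounded regret. Our lower bound uses $K=N-1$, and we do not determine the dependence on $N$ and $K$. Finally, the scouts upload only counts, but we prove no formal privacy guarantee.

## Appendix A: Proof of Lemma 1

Fix an integer $s\ge1$ and write $U=U_s$.

**Step 1.** We show that if a norm $\psi$ satisfies $U\psi\le2\psi$, then
$$U^n\psi\le eD^3(2D^3n)^{D-1}\psi\qquad(n\ge1).\tag{7}$$

By John's theorem, every norm on $\mathbb R^D$ is within a factor $\sqrt D$ of a Euclidean norm. Hence there are orthonormal coordinates $x_1,\dots,x_D$ and numbers $\sigma_1\ge\dots\ge\sigma_D>0$ such that
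$$\Big(\sum_i\sigma_i^2x_i^2\Big)^{1/2}\le\psi(x)\le\sqrt D\Big(\sum_i\sigma_i^2x_i^2\Big)^{1/2}.$$
The norm $\|\cdot\|_1$ still refers to the original coordinates.

Let $E_j=\{x:x_1=\dots=x_j=0\}$ and $\nu_j(x)=\min_{v\in E_j}\|x-v\|_1$. Since $\|\cdot\|_2\le\|\cdot\|_1\le\sqrt D\|\cdot\|_2$,
$$\max_{i\le j}|x_i|\le\nu_j(x)\le\sqrt D\,\psi(x)/\sigma_j .\tag{8}$$
Write $x=y+v$ with $v\in E_j$ and $\|y\|_1=\nu_j(x)$. Then $U\nu_j(y)\le\|y\|_1$, and (8) gives $U\nu_j(v)\le2\sqrt D\,\psi(v)/\sigma_j$. Also $|v_i|\le|x_i|+\nu_j(x)$. Therefore
$$U\nu_j(x)\le\nu_j(x)+\frac{2D}{\sigma_j}\sum_{i>j}\sigma_i\big(|x_i|+\nu_j(x)\big).\tag{9}$$

Set $\Gamma=2D^3n$ and
$$J=\{j<D:\sigma_{j+1}\le\sigma_j/\Gamma\}\cup\{D\},\qquad \nu=\sum_{j\in J}\Gamma^{j-1}\sigma_j\nu_j .$$
Given $i$, let $j$ be the least element of $J$ with $j\ge i$. Then $\Gamma^{j-1}\sigma_j\ge\Gamma^{i-1}\sigma_i$, so (8) yields
$$\Gamma^{i-1}\sigma_i|x_i|\le\nu(x).\tag{10}$$
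From (8) and (10), we get $\psi\le D^{3/2}\nu$ and $\nu\le D^{3/2}\Gamma^{D-1}\psi$.

Let $j\in J$ and $i>j$. By (10), $\Gamma^{j-1}\sigma_i|x_i|\le\nu(x)/\Gamma$. By the definition of $J$, $\Gamma^{j-1}\sigma_i\nu_j(x)\le\nu(x)/\Gamma$. There are at most $D^2/2$ such pairs, so (9) gives
$$U\nu\le(1+2D^3/\Gamma)\nu=(1+1/n)\nu .$$
Thus $U^n\psi\le eD^{3/2}\nu$, which proves (7).

**Step 2.** We may assume that $\varphi$ is a norm, by adding $\zeta\|\cdot\|_1$ and letting $\zeta\downarrow0$ at the end. Define
$$\psi=\sum_{k\ge0}2^{-k}U^k\varphi .$$
The series converges, because all $U^k\varphi$ are bounded by one multiple of $\|\cdot\|_1$. Subadditivity gives $U\psi\le2\psi$, so (7) applies.

Choose an integer $k_*=\mathcal O(D\log2D)$, with $k_*\ge1$, such that
$$\sum_{k>k_*}2^{-k}eD^3(2D^3k)^{D-1}\le\tfrac12 .$$
Since $\varphi\le\psi$, (7) shows that the terms with $k>k_*$ contribute at most $\psi/2$ to the series. Hence $\psi\le2U^{k_*}\varphi+\psi/2$, that is, $\psi\le4U^{k_*}\varphi$.

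Let $b=11D^3k_*$. Take $s=\lfloor\tau/k_*\rfloor$ and $n=\lceil T/s\rceil\le4k_*T/\tau$. Then
$$U_T\varphi\le U^n\psi\le4eD^3(8D^3k_*T/\tau)^{D-1}U_\tau\varphi\le b(bT/\tau)^{D-1}U_\tau\varphi .\qquad∎$$

## Appendix B: Proof of Theorem 1

We act on pairs $y=(x,x')\in\mathbb R^{\mathcal S}\oplus\mathbb R^{\mathcal S}$. The passive action has the single matrix $P\oplus P'$, and the active action has the matrices $W_h\oplus W'_h$. Let $\psi_0(x,x')=|\sum_s(x_s-x'_s)|$. By the triangle inequality, extending a tree cannot decrease the sum of $\psi_0$ over its leaves. Hence
$$U_k\psi_0(\mu,\mu')=2\,\mathrm{TV}_k(\theta,\theta').$$

Let $\tau=\lfloor t/3\rfloor\ge t/4\ge b$. We construct seminorms $\psi$ and $\varphi$ such that
$$\psi_0\le\psi\le U_\tau\psi_0,\qquad U_\tau\psi\le\psi+\varphi,\qquad\varphi\le2U_\tau\psi,\tag{11}$$
and such that $\varphi$ depends only on the live coordinates of one or both copies, $D$ coordinates in all.

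*Exact sensing.* One activation reveals the state, so $\psi:=U_1\psi_0$ equals $\|x-x'\|_1$. Put $\varphi(x,x')=U_\tau\psi(x,x)$. Since $U_\tau\psi(0,x'-x)\le\|x-x'\|_1$, the triangle inequality gives $|U_\tau\psi-\varphi|\le\psi$. This implies (11). A terminal state $z$ behaves identically in both models, so $U_\tau\psi(e_z,e_z)=0$ for its unit vector $e_z$. Thus $\varphi$ depends only on the $S$ live coordinates of $x$.

*Renewal and general arms.* Put $\psi=U_\tau\psi_0$. Let $E$ be the space of pairs supported on terminal states. For $v=(x,x')\in E$ and every $k\ge1$,
$$U_k\psi_0(v)=|x_\top-x'_\top|+|x_\bot-x'_\bot| .$$
In particular, $U_\tau\psi(v)=\psi(v)$. Define $\varphi(y)=2\inf_{v\in E}U_\tau\psi(y-v)$, which depends only on the $2S$ live coordinates. Clearly $\varphi\le2U_\tau\psi$. For each $v\in E$,
$$U_\tau\psi(y)\le U_\tau\psi(y-v)+\psi(v)\le2U_\tau\psi(y-v)+\psi(y).$$
Taking the infimum over $v$ completes (11).

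No terminal state leads to a live state. So in both cases $U_k\varphi$ can be computed from the $D\times D$ principal submatrices on the relevant live coordinates, and Lemma 1 applies to $\varphi$.

By (11), $U_{(j+1)\tau}\psi\le U_{j\tau}\psi+U_{j\tau}\varphi$. Summing over $0\le j<\lceil T/\tau\rceil$ gives
$$U_T\psi_0\le\psi+\frac{2T}\tau U_T\varphi\le\psi+4\Big(\frac{bT}\tau\Big)^DU_{2\tau}\psi\le5\Big(\frac{BT}t\Big)^DU_t\psi_0 .$$
Evaluating at $(\mu,\mu')$ proves (1). ∎

## Appendix C: Proof of Lemma 2

By adding absorbing states, we may assume that $P$ is $d\times d$, where $d\ge3$. We use the Dmitriev–Dynkin inequality [19], [20]: every eigenvalue $z$ of a $d\times d$ stochastic matrix satisfies $|\mathrm{Im}\,z|\tan(\pi/d)\le1-\mathrm{Re}\,z$. Since $\sin(\pi/d)\ge2/d$, it implies
$$|1-z|\le\tfrac d2(1-\mathrm{Re}\,z).\tag{12}$$

**Step 1.** Let $\kappa=17d^3$. We show that for every eigenvalue $\lambda$ of $P$ there is a root of unity $\omega$, of order at most $d$, with
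$$|\lambda-\omega|\le\kappa g,\qquad g:=1-|\lambda|.\tag{13}$$
If $g\ge1/(2d)$, take $\omega=1$. Otherwise $|\lambda|^d\ge1/2$.

Let $Pf=\lambda f$ with $f(s_0)=1=\max_s|f(s)|$, and run the chain $s_0,s_1,\dots$ from $s_0$. The variable $f(s_j)$ has mean $\lambda^j$ and variance at most $1-|\lambda|^{2j}\le2jg$. So some path satisfies $\sum_{j=0}^d|f(s_j)-\lambda^j|^2\le2d^2g$.

Two of its $d+1$ states coincide, say $s_i=s_{i+q}$ with $1\le q\le d$. Then $z=\lambda^q$ satisfies $|1-z|^2\le32d^2g$, and
$$2(1-\mathrm{Re}\,z)=|1-z|^2+1-|z|^2\le34d^2g .$$
Applying (12) to $P^q$ gives $|1-z|\le9d^3g$.

Write $\lambda=\omega|\lambda|e^{\mathrm i\phi}$ with $\omega^q=1$ and $|q\phi|\le\pi$. Then
$$\tfrac2\pi|\phi|\le|1-e^{\mathrm iq\phi}|\le|1-z|+dg\le10d^3g .$$
Therefore $|\lambda-\omega|\le g+|\phi|\le\kappa g$.

**Step 2.** Apply Cauchy's formula on the boundary of the union of the discs of radius $1/t$ around the eigenvalues of $P$. This contour has length at most $2\pi d/t$. On it, $|\det(zI-P)|\ge t^{-d}$, and every cofactor of $zI-P$ has modulus at most $3^d$. Hence
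$$uP^kv=\int z^k\,\mathrm d\chi(z)\qquad(k\ge0)$$
for a complex measure $\chi$ of total variation at most $d^2(3t)^d$. By (13), every $z$ on the contour satisfies $|z-\omega|\le\kappa(1-|z|)+2\kappa/t$ for some root of unity $\omega$ of order at most $d$.

**Step 3.** Let $\ell=\lceil\log(d^2(3t)^d/\eta)\rceil$ and $r=\lceil45\kappa\ell\rceil$. Fix $z$ on the contour and a block $2^j\le k<2^{j+1}$ with $2^j\le t$.

If $1-|z|\ge\ell2^{-j}$, then $|z^k|\le e^{-\ell}$ on the block. Otherwise $y=z/\omega-1$ satisfies $|y|\le3\kappa\ell2^{-j}$. In the expansion $z^k=\omega^k\sum_i\binom kiy^i$, each term with $i>r$ then has modulus at most $(6e\kappa\ell/i)^i\le e^{-i}$. These terms sum to at most $e^{-\ell}$.

In both cases, $z^k$ is within $e^{-\ell}$, on the block, of the span of the functions $\omega^k\binom ki$ with $i\le r$. Let $\mathcal V$ be spanned by the indicator of $k=0$ and by the real and imaginary parts of these functions, restricted to each block, over all roots of unity of order at most $d$. Integrating against $\chi$ and taking real parts gives error at most $\eta$. Finally,
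$$\dim\mathcal V\le1+2d^2(r+1)(1+\log_2t)=\mathcal O(d^6\log^2(t/\eta)).\qquad∎$$

## Appendix D: Proof of Lemma 3

All expectations are under $p_\theta^\pi$. Let $\xi_j\in[0,1]$ be the contribution of slot $j$ to $X$, with $\xi_j=0$ in passive slots. It is determined by the first $j-1$ slots. Let $Z_j$ be the square root of the likelihood ratio of $\vartheta$ to $\theta$ after $j$ slots.

The conditional mean of $Z_j$ given the past is $Z_{j-1}(1-\xi_j)$, and $Z_j^2$ is a supermartingale. So for every stopping time $\sigma\le t$,
$$1-\mathbb EZ_\sigma=\mathbb E\sum_{j\le\sigma}Z_{j-1}\xi_j,\qquad\mathbb E(1-Z_\sigma)^2\le2(1-\mathbb EZ_\sigma).\tag{14}$$
Write $\mathrm{He}^2$ for $\mathrm{He}^2(p_\theta^\pi,p_\vartheta^\pi)=1-\mathbb EZ_t$. By (14), $1-\mathbb EZ_\sigma\le\mathrm{He}^2$.

*Lower bound.* Let $\sigma$ be the first $j$ with $Z_j<1/2$, or $t$ if there is none. By (14), $\Pr(Z_\sigma<1/2)\le8\,\mathrm{He}^2$. On the complementary event, $X\le2\sum_{j\le\sigma}Z_{j-1}\xi_j$. Hence $\alpha\le10\,\mathrm{He}^2$.

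*Upper bound.* Let $\sigma$ be the first $j$ with $Z_j>2$ or $\sum_{i\le j}\xi_i\ge1$, or $t$ if there is none. Then $\sum_{j\le\sigma}\xi_j\le2\min\{1,X\}$, so (14) gives $1-\mathbb EZ_\sigma\le4\alpha$. If $Z_\sigma\le2$ and $X<1$, then $\sigma=t$. Therefore
$$\mathrm{He}^2\le(1-\mathbb EZ_\sigma)+\mathbb E[Z_\sigma;Z_\sigma>2]+2\Pr(X\ge1).$$
Since $z\le2(z-1)^2$ for $z\ge2$, the middle term is at most $16\alpha$ by (14). The total is at most $22\alpha$. ∎

## Appendix E: Proof of Proposition 1

**Step 1: The surviving models.** Condition on the past, suppose $\theta\in\Theta_l$, and fix $\vartheta\in\Theta_l$. The ratio $\Lambda_l(\vartheta)/\Lambda_l(\theta)$ has mean at most one, so it exceeds $e^\beta$ with probability at most $e^{-\beta}$.

Its square root has mean $(1-\mathrm{He}^2)^m$, where $\mathrm{He}=\mathrm{He}(p_\theta^{\pi_l},p_\vartheta^{\pi_l})$. If $\mathrm{He}^2>2\beta/m$, then $\vartheta$ survives with probability at most $e^{\beta/2-m\mathrm{He}^2}\le e^{-\beta}$.

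By a union bound, with probability at least $1-2L|\Theta_1|e^{-\beta}$, the following holds for all $l\le L$:
$$\theta\in\Theta_{l+1},\qquad\mathrm{He}^2(p_\theta^{\pi_l},p_\vartheta^{\pi_l})\le2\beta/m\quad\text{for all }\vartheta\in\Theta_{l+1}.\tag{15}$$
This step uses neither the renewal property nor the rule (2). We now assume (15).

Let $\gamma$ be the $\mathrm{He}_t$-diameter of $\Theta_{L+1}$. The sets $\Theta_l$ are nested. So by (2) and the triangle inequality, for each $l\le L$ there is $\vartheta_l\in\Theta_l$ with
$$\mathrm{He}(p_\theta^{\pi_l},p_{\vartheta_l}^{\pi_l})\ge\gamma/2.\tag{16}$$

**Step 2: A linear relation.** Let $\eta=1/(2dtm)$. Regard $z_l=q_{\vartheta_l}-q_\theta$ as a vector indexed by $(h,k,h')$, with $k\le t$. By (4) and Lemma 2, each $z_l$ is within uniform distance $2\eta$ of a vector $\tilde z_l$ in a fixed space of dimension at most $r=d(d+1)\dim\mathcal V$.

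Choose $L$ as the least positive integer with $2^L>(1+4L/\eta)^r$. Then $L=\mathcal O(d^8\log^3(dtm))$. The $2^L$ subset sums of the $\tilde z_l$ lie in a ball of radius $2L$. By a volume comparison, two of them are within distance $\eta$.

Hence $\|\sum_je_jz_j\|_\infty\le3L\eta$ for some $e_j\in\{-1,0,1\}$, not all zero. If $l$ is the first index with $e_l\ne0$, then
$$|z_l|\le\sum_{j>l}|z_j|+3L\eta\qquad\text{in every coordinate.}\tag{17}$$

**Step 3: Transfer to records.** For $q\ge0$, the function $f_q(z)=\sqrt{q+z}-\sqrt q$ is increasing and subadditive on $z\ge0$, and $f_q(z)\le\sqrt z$. For $q'\ge0$,
$$f_q(|q'-q|)\le|\sqrt{q'}-\sqrt q|\le3f_q(|q'-q|).$$
Indeed, the first two expressions are equal if $q'\ge q$. If $q'<q$, the ratio of the second to the first is $(\sqrt{2q-q'}+\sqrt q)/(\sqrt{q'}+\sqrt q)\in[1,3]$.

Combining this with (17) and the Cauchy–Schwarz inequality gives, in every coordinate,
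$$\big(\sqrt{q_{\vartheta_l}}-\sqrt{q_\theta}\big)^2\le9L\Big[\sum_{j>l}\big(\sqrt{q_{\vartheta_j}}-\sqrt{q_\theta}\big)^2+3L\eta\Big].$$

Let $\alpha_j$ be the quantity of Lemma 3 for the pair $(\theta,\vartheta_j)$ and the policy $\pi_l$. All $\alpha_j$ are expectations under the same law. For $j>l$ we have $\vartheta_j\in\Theta_{l+1}$, so (15) and Lemma 3 give $\alpha_j\le20\beta/m$.

Sum the last display over signals and over the at most $t$ activations, and divide by two. Since $\min\{1,\cdot\}$ is increasing and subadditive,
$$\alpha_l\le9L\Big[\sum_{j>l}\alpha_j+2dtL\eta\Big]\le189L^2\beta/m .$$
By (16) and Lemma 3, $\gamma^2/4\le22\alpha_l$, so $\gamma\le129L\sqrt{\beta/m}$. Since $\theta\in\Theta_{L+1}$, the claim follows. ∎

## Appendix F: Proofs of Theorems 2 and 3

**Rounding.** Each defining probability vector can be rounded to the grid with total variation error at most $d^2/Q$, leaving point masses unchanged. Each one-slot kernel then changes by at most $2d^2/Q$. The federation makes at most $2MNT$ draws, so the true and rounded systems can be coupled to agree with probability at least $1-1/T$. Rounding thus changes each of the two terms of the regret by at most $K$. At a cost of $2K$, we assume that every $\theta_n$ lies in $\Theta_1$.

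**From one arm to all arms.** Let $V^\pi$ be the expected reward of a policy for all $N$ arms over at most $T$ slots. We claim that
$$|V^\pi(\theta)-V^\pi(\hat\theta)|\le KT\sum_{n=1}^N\mathrm{TV}_T(\theta_n,\hat\theta_n).\tag{18}$$
Replace the arms one at a time. When replacing arm $n$, fix the random numbers that drive the policy and the other arms. The policy then acts as a deterministic policy on arm $n$, and the total reward is a function of that arm's record with values in $[0,KT]$. This proves (18).

Shortening the horizon by $\Delta$ slots lowers the optimal value by at most $K\Delta$. So an agent that waits $\Delta$ slots and then plays optimally for $\hat\theta$ has regret at most
$$K\Delta+2KT\sum_n\mathrm{TV}_T(\theta_n,\hat\theta_n).\tag{19}$$

**Theorem 2.** The regret never exceeds $KT$, so assume $\delta\le1$. Then $\delta M/N\ge N^2\delta^{-2D-2}\ge1$, which gives
$$N^2\delta^{-2D-2}\le m\le2\delta M/N,\qquad B\le t\le2B\delta T .$$
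We prove that
$$\mathcal Reg(T)\le KT\delta\,\big(2L+2LB+1826L\sqrt\beta\big)+3K.\tag{20}$$
If $NLm>M$ or $Lt\ge T$, the right side is at least $KT$.

Otherwise, Proposition 1 holds for all arms with probability at least $1-1/T$. On this event, Theorem 1 gives
$$\mathrm{TV}_T(\theta_n,\hat\theta_n)\le5\delta^{-D}\cdot\sqrt2\cdot129L\sqrt{\beta/m}\le913L\sqrt\beta\,\delta/N .$$
The scouts form a fraction $NLm/M\le2L\delta$ of the agents, and each loses at most $KT$. The other agents satisfy (19) with $\Delta=Lt$. The failure event costs at most $K$, and rounding costs $2K$. This proves (20). Since $L$, $B$, and $\beta$ are bounded by fixed powers of $d\log(MNT)$, Theorem 2 follows.

**Theorem 3.** Assume $T>B$, since otherwise the claim is trivial. Put $L=2^B$, $\beta=\log(2|\Theta_1|NLT)$, and $m=\lfloor M/(LNT)\rfloor$. In slot 1, launch $m$ scouts for each arm and each of the $L$ fixed action sequences of length $B$. They upload their records after $B$ slots. The server applies (3) to the $L$ batches in turn, chooses surviving models, and launches the other agents with an optimal policy for these models.

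With probability at least $1-1/T$, (15) holds for all arms. Each fixed sequence then separates $\theta_n$ from $\hat\theta_n$ by at most $2\sqrt{\beta/m}$ in total variation. A record consistent with an adaptive policy has the same probability as under the fixed sequence of its actions. Hence $\mathrm{TV}_B(\theta_n,\hat\theta_n)\le2L\sqrt{\beta/m}$.

By Theorem 1 and the assumption on $M$, with $C_S$ large enough,
$$\mathrm{TV}_T(\theta_n,\hat\theta_n)\le10\,L\,T^{2S}\sqrt{\beta/m}\le\frac1{2NT}.$$
So (19) is at most $KB+K$. The scouts, the failure event, and rounding add at most $K$, $K$, and $2K$, respectively. ∎

## Appendix G: Proof of Theorem 4

For $n\in\{1,2\}$, let instance $n$ be the system of Section V-B in which arm $n$ has type $+$, and let $\Pr_n$ be its law. For general arms, we use the noisy construction. Let
$$\delta=c\max\{M^{-1/(2D+3)},1/T\}.$$
The constant $c\le1/(200D)$ depends only on $S$. It is small enough for Section V-A and satisfies $3(40D)^{2D}c^{2D+3}\le1$.

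**Step 1: The value of sparing a project.** Let $\Phi=\max_{0\le k\le T}F_+(k)(T-k)$. An informed agent can spare the type-$+$ project for $k$ slots and activate both projects from then on, since $K\ge2$. Thus $V_T^*\ge T/3+\Phi$.

The law $G$ has mean at most $T/20$, so $G(\lceil T/5\rceil)\ge3/4$. By (5), $\Phi\ge\frac7{12}\cdot\frac34T=7T/16$.

Let $k_0=T/(200D)$. If $k\le k_0$ or $k\ge T/2$, then (5) gives $F_\pm(k)(T-k)\le2T/5$. Hence
$$\Phi-F_\pm(k)(T-k)\ge T/30 .\tag{21}$$
Now let $k_0<k<T/2$. Since $k_0\ge D$, we have $\lfloor k/D\rfloor\ge k_0/(2D)$. Requiring each geometric variable to be at most $\lfloor k/D\rfloor$ shows that $G(k)\ge g:=(1-e^{-1/(20D)})^D$. By (5), $\Phi-F_-(k)(T-k)\ge g\delta T/2$.

With $c'=\min\{1/30,g/2\}$, we conclude that
$$\Phi-F_-(k)(T-k)\ge c'\delta T\qquad(0\le k\le T).\tag{22}$$

**Step 2: The regret of one agent.** Let $\sigma$ be the agent's launch slot. It activates at least one of the two projects at launch. Call the other one *spared*, choosing arm 1 if both are activated. Let $k$ be the number of passive slots before the first activation of the spared project, with $k=T$ if there is none. Let $F\in\{F_+,F_-\}$ correspond to its type. If the agent never launches, put $\sigma=T+1$ and $k=T$.

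A project pays nothing unless it is in $\top$ at its first activation. The time of that activation is independent of the project's own randomness, since no signal from it has been seen before. So the agent's regret is at least $\mathbb EY$, where
$$Y=\frac{\sigma-1}3+\Phi-F(k)(T-k)\ \ge0 .$$

Let $t=\lceil\delta T\rceil$. For agent $j$, define the following events.

- $\mathcal C_j^n$: the agent launches by slot $t$ and leaves arm $n$ passive at launch. In instance $n$, outside this event, the agent is late, activates both projects at launch, or spares type $-$. By (21) and (22), $Y\ge c'\delta T$ in each case.
- $\mathcal I_j$: the agent first activates its spared project before slot $t$, with $k\ge1$. On this event $k\le\delta T\le k_0$, so $Y\ge T/30$ by (21).

**Step 3: The available information.** Suppose that the regret is below $c'\delta T/4$ in both instances. Step 2 gives
$$\frac1M\sum_j\Pr\nolimits_n(\mathcal C_j^n)>\frac34\quad(n=1,2),\qquad\sum_j\Pr\nolimits_1(\mathcal I_j)\le\frac{M\delta}4 .$$

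Consider all data gathered before slot $t$, together with the algorithm's random seed. These data determine the events $\mathcal C_j^1$ and $\mathcal C_j^2$, which are disjoint. So the fraction of agents for which $\mathcal C_j^1$ holds has mean above $3/4$ in instance 1 and below $1/4$ in instance 2. The two laws of the data are therefore more than $1/2$ apart in total variation. By Pinsker's inequality, their divergence exceeds $1/2$.

On the other hand, the only signals whose conditional law depends on the instance are the first activations counted by the events $\mathcal I_j$. If $t=1$, there are none, and the divergence is zero. If $t>1$, then $\delta=cM^{-1/(2D+3)}$. The chain rule and (6) bound the divergence by
$$6\delta^2(40D\delta)^{2D}\cdot\frac{M\delta}4=\frac32(40D)^{2D}c^{2D+3}\le\frac12 .$$
This is a contradiction. So one instance has regret at least $c'\delta T/4$, which proves the first claim.

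If all agents launch in slot 1, take $\delta=c$ instead. The first actions have the same law in both instances. In one of them, at least half of the agents, in expectation, activate the type-$+$ project at launch. By (21) and (22), the regret is at least $cc'T/2$. ∎

## References

[1] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25, pp. 287–298, 1988.

[2] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Trans. Inf. Theory*, vol. 56, no. 11, pp. 5547–5567, 2010.

[3] J. Tong, X. Li, L. Fu, J. Zhang, and K. B. Letaief, "A federated online restless bandit framework for cooperative resource allocation," arXiv:2406.07992, 2024.

[4] R. Ortner, D. Ryabko, P. Auer, and R. Munos, "Regret bounds for restless Markov bandits," in *Proc. ALT*, 2012, pp. 214–228.

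[5] Y. H. Jung, M. Abeille, and A. Tewari, "Thompson sampling in non-episodic restless bandits," arXiv:1910.05654, 2019.

[6] M. Agarwal, B. Ganguly, and V. Aggarwal, "Communication efficient parallel reinforcement learning," arXiv:2102.10740, 2021.

[7] S. Labbi, D. Tiapkin, L. Mancini, P. Mangold, and E. Moulines, "Federated UCBVI: Communication-efficient federated regret minimization with heterogeneous agents," arXiv:2410.22908, 2024.

[8] B. Plaut, J. Liévano-Karim, H. Zhu, and S. Russell, "Safe learning under irreversible dynamics via asking for help," *J. Mach. Learn. Res.*, vol. 27, 2026.

[9] D. Blackwell and L. Koopmans, "On the identifiability problem for functions of finite Markov chains," *Ann. Math. Statist.*, vol. 28, no. 4, pp. 1011–1015, 1957.

[10] A. Paz, *Introduction to Probabilistic Automata*. Academic Press, 1971.

[11] Y. Li, R. Wang, and L. F. Yang, "Settling the horizon-dependence of sample complexity in reinforcement learning," arXiv:2111.00633, 2021.

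[12] J. Epperlein and F. Wirth, "The joint spectral radius is pointwise Hölder continuous," arXiv:2311.18633, 2023.

[13] M. J. Colbrook and G. Stepaniants, "Numerical linear algebra, explained: Twenty problem resolutions," arXiv:2611.40370, 2026.

[14] Q. Liu, A. Chung, C. Szepesvári, and C. Jin, "When is partially observable reinforcement learning not scary?" in *Proc. COLT*, 2022.

[15] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Proc. NeurIPS*, 2013.

[16] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003, chs. IV–V.

[17] R. Wang, S. S. Du, L. F. Yang, and S. M. Kakade, "Is long horizon RL more difficult than short horizon RL?" in *Proc. NeurIPS*, 2020.

[18] N. Akbarzadeh and A. Mahajan, "Partially observable restless bandits with restarts: Indexability and computation of Whittle index," in *Proc. IEEE CDC*, 2022, pp. 4898–4904.

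[19] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, pp. 167–184, 1946.

[20] R. B. Kellogg and A. B. Stephens, "Complex eigenvalues of a non-negative matrix with a specified graph," *Linear Algebra Appl.*, vol. 20, pp. 179–187, 1978.
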